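# Optimal Recovery in ICA with Arbitrary Subgaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Voss, Belkin and Rademacher gave an algorithm for noisy Independent Component Analysis (ICA) that recovers the mixing directions and demixes with optimal Signal to Interference plus Noise Ratio (SINR). It needs Gaussian noise, linearly independent columns and nonzero fourth cumulants. We remove all three assumptions for subgaussian data. The noise may have any unknown law, with dependent coordinates, and the mixing matrix may have any number of columns and any conditioning.

In $\mathbb R^n$, our algorithm takes time polynomial in $n$ and $1/\varepsilon$. It returns a list that contains, to accuracy $\varepsilon$, the direction and the optimal demixer of every source whose strength and distance from normality are bounded below. A list is unavoidable for general noise. For Gaussian noise every returned direction is close to a true column.

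The algorithm takes a gradient step near a complex zero of the moment generating function. The main difficulty is to reach such a zero in high dimension. We do this with a semidefinite decomposition that is available for every subgaussian law.

## 1 Introduction

ICA aims to separate independent signals that are observed only through linear mixtures. In the noisy model the data are independent copies of

$$X=AS+\eta\in\mathbb R^n .$$

The $n\times m$ matrix $A$, with columns $A_k$, is unknown. The sources $S_1,\dots,S_m$ are real, independent and centered, with unit variance. The noise $\eta$ is centered and independent of $S$. We assume that $n\ge2$ and that $\Sigma=\operatorname{cov}(X)$ is invertible.

Voss, Belkin and Rademacher [21] recover the sources in two stages. Their pseudo-Euclidean gradient iteration (PEGI) finds the directions of the columns. They then show that the row $A_k^T\Sigma^{-1}$ maximizes the SINR of source $k$. The second stage is valid for every $m$ and every noise law, but the first is not. PEGI inverts a cumulant matrix, which requires independent columns and nonzero kurtoses. It also relies on the noise having no fourth cumulant.

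This paper supplies a first stage for every $m$, every $A$ and every subgaussian noise. It rests on a property that independent noise cannot destroy. The moment generating function of a non-Gaussian subgaussian source has a complex zero. Hence that of $X$ vanishes on a whole hyperplane with normal $A_k$, whatever the noise is. Section 2 finds these hyperplanes in polynomial time.

Section 3 deduces the main result, Theorem 7. Fix a subgaussian constant $K$, and a lower bound $\gamma$ on the strength and non-Gaussianity of the sources that are wanted. With $(n/\varepsilon)^{C}$ samples and time, where $C=C(K,\gamma)$, we obtain at most $n^C$ demixing rows. For each such source, one of the rows achieves

$$\mathrm{SINR}\ \ge\ \frac{1-\varepsilon^2}{1/\mathrm{SINR}^{\rm opt}+\varepsilon^2}.$$

The bounds do not involve $m$, a condition number, the angles between columns, or the strength and non-Gaussianity of the other sources.

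### 1.1 Indeterminacies under Unknown Noise

**Notation.** For $x,y\in\mathbb C^n$ we write $x\cdot y=\sum x_iy_i$, without conjugation, and $|x|$ for the Euclidean norm. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. The letter $G$ denotes a standard Gaussian vector. Running times count real arithmetic operations, including evaluations of elementary functions and random draws.

We call $X$ *$K$-subgaussian* if

$$\mathbb E e^{t\cdot X}\le e^{K^2t^T\Sigma t/2}\qquad(t\in\mathbb R^n).$$

This condition is invariant under invertible linear maps. It holds if each source and the noise satisfy it relative to their own covariances.

The *strength* of source $k$ is $\rho_k=|\Sigma^{-1/2}A_k|\in[0,1]$. Its optimal SINR is $\rho_k^2/(1-\rho_k^2)$. We call the source *$\gamma$-visible* if $\rho_k\ge\gamma$ and the Kolmogorov distance from $S_k$ to $N(0,1)$ is at least $\gamma$. Every non-Gaussian source with a nonzero column is $\gamma$-visible for some $\gamma>0$. The *whitened angle* between $x$ and $y$ is the angle between the lines through $\Sigma^{-1/2}x$ and $\Sigma^{-1/2}y$.

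Unknown noise adds an ambiguity to the usual ones of scale and order, because the noise may contain sources of its own. If $X$ is uniform on $\{\pm1\}^n$, any one coordinate can be declared the source and the others noise. So the answer must be a list, sometimes of length $n$. A tail assumption is also needed, and exponential tails are not enough.

**Proposition 1.** *Let $X$ have density $p\propto e^{-\sqrt{1+|x|^2}}$. For every unit vector $a$, $X$ has the law of $aS+\eta$, where $S$ is a standard Laplace variable independent of $\eta$.*

*Proof.* The function $r=\sqrt{1+|x|^2}$ is convex and 1-Lipschitz. Hence $p-\partial_a^2p=(1-(\partial_ar)^2+\partial_a^2r)\,p$ is a probability density. Let it be the density of $\eta$. Its Fourier transform is $(1+(a\cdot t)^2)\hat p(t)$, and that of $aS$ is $(1+(a\cdot t)^2)^{-1}$. ∎

In this example every direction is a source direction, so no list of size independent of $\varepsilon$ can succeed.

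### 1.2 Related Work and Contributions

The polynomial-time guarantees for noisy ICA that we know of assume Gaussian noise. Besides PEGI, they include the algorithm of Arora et al. [1] and Fourier PCA of Goyal, Vempala and Xiao [9]. Like Yeredor's method [23], Fourier PCA differentiates the log characteristic function away from the origin. It allows $m>n$ and higher cumulants, but its cost depends on the least singular value of a Khatri–Rao power of $A$.

Kumar, Sarkar, Bickel and Bean [15] extend PEGI to contrasts that need no kurtosis, keeping Gaussian noise and full column rank. Auddy and Yuan [2] obtain optimal rates without noise. Wang and Seigal [22] characterize identifiability for $m>n$ with one Gaussian source.

A second line of work permits non-Gaussian noise with additional structure. Bonhomme and Robin [3] restrict the dependence between noise coordinates. The closest result on unknown noise is that of Gassiat, Le Corff and Lehéricy [8]. They prove identifiability for light-tailed sources when the noise splits into two known, independent blocks. Hälvä et al. [10] use dependence across time or space instead. In independent component extraction [13], the background is confined to a hyperplane, so that a linear filter removes it.

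Our noise can have full rank and arbitrary dependence. We know of no earlier polynomial-time guarantee in this setting, even for $m=1$. For Gaussian noise, our theorem also removes the conditioning hypothesis of Fourier PCA for visible sources in subgaussian data.

Several tools are borrowed. That a law inherits the zeros of its convolution factors is classical [16], and Lemma 2 is a quantitative Marcinkiewicz theorem of the kind studied in [7]. We use van Handel's comparison theorem [11] and the coupling of Hua, Song and Tudose [12]. Gaussian comparison has been applied to subgaussian moment tensors in [5, 6]. The Poincaré induction in Lemma 10 follows [14, 17]. Guessing a contraction with a Gaussian vector is an idea of Ma, Shi and Steurer [18]. Our contributions are the decomposition in Proposition 4, its use to locate hyperplanes of zeros, and the resulting recovery theorem.

## 2 Recovering Directions from Complex Zeros

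Call $X$ *dominated* if $\mathbb Ef(X)\le\mathbb Ef(G)$ for every convex $f$. We use the following result of van Handel [11, Theorem 1.1]. There is a universal $c_0\ge1$ such that $X/c_0$ is dominated whenever $X$ is centered and $\mathbb P(|v\cdot X|>x)\le2e^{-x^2/2}$ for all unit $v$ and all $x\ge0$.

In this section $X$ is any dominated vector, and $M(t)=\mathbb Ee^{t\cdot X}$. The function $M$ is entire, with

$$M(0)=1,\qquad |M(t)|\le e^{|t|^2/2}\quad(t\in\mathbb C^n).\tag{1}$$

We fix $R\ge1$. Positive constants $C,c$ depend only on $R$ and may change from line to line.

### 2.1 The Gradient on a Flat

A *flat* is a hyperplane $\{t\in\mathbb C^n:a\cdot t=\zeta\}$ on which $M$ vanishes, where $a$ is a real unit vector and $\zeta\in\mathbb C$. We denote it by $(a,\zeta)$ or $(-a,-\zeta)$. Its *normal* is $a$ and its *radius* is $|\zeta|$.

Suppose that $X=vS+Y$, with $v\neq0$ and $S$ independent of $Y$. Then $M(t)=M_S(v\cdot t)M_Y(t)$, so each zero of $M_S$ gives a flat with normal $v/|v|$. The next two lemmas, proved in Appendix A, show that flats exist and are few.

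**Lemma 2.** *Let $S$ be centered with unit variance and $\mathbb Ee^{sS}\le e^{\kappa^2s^2/2}$ for real $s$. If $S$ has Kolmogorov distance at least $\gamma$ from $N(0,1)$, then $M_S$ has a zero of modulus at most $c_1\kappa^2/\gamma$, where $c_1$ is universal.*

**Lemma 3.** *For $r\geq 1$ there are at most $90r^2n$ flats of radius at most $r$.*

At a point of a flat, $\nabla M$ is a multiple of the normal. This suggests an update in the spirit of PEGI: find a root $z$ of $M(zu)$, and replace $u$ by $\nabla M(zu)$. If the root is simple and lies on a flat, one step gives the normal exactly.

There are two obstacles. For random $u$ the relevant root has modulus of order $\sqrt n$, where sample averages cannot resolve $M$. Also, the zeros created by the noise may lie on the flat or arbitrarily close to it. We treat these in turn.

### 2.2 Finding Starting Directions

Set

$$\lambda=20000R,\qquad r_0=200R,\qquad \mu_0=e^{-\lambda R}.$$

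By (1) and Cauchy's estimates, there is $D=D(R)\ge2$ with the following property. The Taylor polynomial $P$ of $M$ of degree $D$ has gradient and Hessian within $\mu_0/2$ of those of $M$ on $|t|\le r_0$. Hessians are compared in operator norm.

Estimate all moments of $X$ of order at most $2D$ to accuracy $\tau=n^{-C}$. Let $\hat P$ be the resulting estimate of $P$. Let $\Gamma_k$ be the identity plus the estimate of $\mathbb E[X^{\otimes k}(X^{\otimes k})^T]$. Define the feature vectors

$$\psi(t)=(t^{\otimes r})_{0\le r\le D},\qquad \phi(t)=\big(\Gamma_k^{1/2}t^{\otimes k}\otimes t^{\otimes r}\big)_{0\le k,r\le D}.$$

They have dimension at most $n^C$. Since $|\Gamma_k^{1/2}t^{\otimes k}|^2\le\mathbb E|t\cdot X|^{2k}+2|t|^{2k}$, both have norm at most a constant $w\ge1$ on $|t|\le r_0$.

We solve a semidefinite program in real symmetric matrices $H_\alpha,F_\alpha,B_{i\beta}$. Here $\alpha$ indexes the coordinates of $\phi$, $\beta$ indexes those of $\psi$, and $1\le i\le n$. The matrices $H_\alpha,F_\alpha$ are $n\times n$, and $B_{i\beta}$ acts on the space containing $\psi$. Write

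$$H[v]=\sum_\alpha v_\alpha H_\alpha,\qquad F[v]=\sum_\alpha v_\alpha F_\alpha,\qquad U[W]=\big(\operatorname{tr}(B_{i\beta}W)\big)_{i,\beta}.$$

The first constraints are

$$\sum_\alpha H_\alpha^2\preceq C_DI,\qquad \sum_{i,\beta}B_{i\beta}^2\preceq C_DI,\qquad \|F[v]\|_F^2\le C_D|v|^2\ \text{ for all }v.\tag{2}$$

We also require the following polynomial identities in $t$ to hold up to an error of $3\tau$ in each coefficient:

$$\nabla\hat P=H[\phi]\,t+U[\psi\psi^T]\,\psi,\qquad \nabla^2\hat P=H[\phi]+F[\phi].\tag{3}$$

**Proposition 4.** *There is a constant $C_D$, depending only on $D$, such that the program is feasible for every dominated $X$ when the moment estimates are accurate. It remains feasible with $C_D/2$ in place of $C_D$ and $2\tau$ in place of $3\tau$.*

The proof is in Appendix B. The slack allows a solution to be found in time $n^C$. There are at most $n^C$ coefficients in (3). So for a suitable $\tau=n^{-C}$, every solution satisfies, on $|t|\le r_0$,

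$$\big|\nabla M-H[\phi]t-U[\psi\psi^T]\psi\big|\le\mu_0,\qquad \big\|\nabla^2M-H[\phi]-F[\phi]\big\|\le\mu_0.\tag{4}$$

Here is why this helps. On a flat, $\nabla^2M$ has rank at most two. Hence $H[\phi]$ is close to a matrix of bounded rank, and so is $U[\psi\psi^T]$, whose Frobenius norm is bounded. The normal should lie near the leading singular spaces of these two matrices. We do not know the point $t$, but (2) lets us guess both matrices with inverse polynomial probability.

> **Algorithm 1** (starting directions). Put $q=3+\lceil C_Dw^6/\mu_0^2\rceil$ and $\sigma=c/\sqrt{\log n}$. Solve (2)–(3), and repeat the following $n^C$ times.
>
> 1. Draw a vector $y_1$ shaped like $\phi$ and a matrix $y_2$ shaped like $U[W]$. All real and imaginary parts are independent $N(0,\sigma^2)$.
> 2. Set $\tilde H=H[y_1]$. Let $\tilde U$ be the point nearest to $y_2$, in Frobenius norm, of the convex set $\{U[W]:W\text{ complex},\ \|W\|_1\le w^2\}$.
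> 3. Let $V\subseteq\mathbb R^n$ be spanned by the real and imaginary parts of the top $q$ left singular vectors of $\tilde H$ and of $\tilde U$.
> 4. Add a $1/10$-net of the unit sphere of $V$ to the output set $\mathcal U$.

**Proposition 5.** *Algorithm 1 uses $n^C$ samples and time, and $|\mathcal U|\le n^C$. With probability at least $0.99$, for every flat $(a,\zeta)$ of radius at most $R$ there is $u\in\mathcal U$ with $|u-a|\le1/4$.*

The proof is in Appendix C. It does not assume that the zeros are simple.

### 2.3 Full Recovery

Let $R_1=2R+3$, and let $\Delta=\{y\in\mathbb C^n:|y_i|\le1/(6\sqrt n)\text{ for all }i\}$. We search along lines $y+zu$ with $y$ uniform in $\Delta$. The random offset controls the effect of the other zeros. For a pair $p=(a,\zeta)$ with $a\cdot u\ge1/2$, such a line meets the hyperplane $a\cdot t=\zeta$ at

$$t_p(y)=y+z_p(y)u,\qquad z_p(y)=\frac{\zeta-a\cdot y}{a\cdot u}.$$

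> **Algorithm 2** (all flats of radius at most $R$). Put $\xi=(\varepsilon/n)^C$ and $\theta=C\xi$. Use fresh samples in each step.
>
> 1. Compute $\mathcal U$ by Algorithm 1.
> 2. Draw $C\log n$ points $y\in\Delta$. For each of them, each $u\in\mathcal U$, and each $z$ in a $(\xi/n)^C$-net of $\{|z|\le R_1\}$, compute an estimate $g$ of $\nabla M(y+zu)$ to accuracy $(\xi/n)^C$.
> 3. For each $g$ with $u\cdot g\ne0$, normalize $\operatorname{Re}(g/(u\cdot g))$ to a unit vector $a$. If $a\cdot u\ge1/2$, record a *candidate* $(u,p)$, with $p=(a,\zeta)$, for each $\zeta$ in a $\xi$-net of $\{|\zeta|\le R\}$.
> 4. Draw $Q=C\log(n/\xi)$ new points $y\in\Delta$. Estimate each $M(t_p(y))$ to accuracy $\theta$. Accept a candidate if all $Q$ of its estimates have modulus at most $2\theta$.
> 5. Return a maximal set of accepted directions $a$ that are pairwise more than $\varepsilon/2$ apart, up to sign.

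**Theorem 6.** *Let $X$ be dominated and $0<\varepsilon<1$. Algorithm 2 uses $(n/\varepsilon)^C$ samples and time. With probability at least $0.95$ the following hold, with distances taken up to sign.*

1. *It returns at most $n^C$ directions. The normal of every flat of radius at most $R$ is within $\varepsilon$ of one of them.*
2. *Suppose that every zero of $M$ lies on a flat, or that $\varepsilon<\varepsilon_0$, where $\varepsilon_0>0$ depends on $R$ and the law of $X$. Then each returned direction is within $\varepsilon$ of the normal of a flat of radius at most $R+1$. These flats can be chosen pairwise nonparallel.*

*One value of $\varepsilon_0$ serves for all dominated vectors $TX$ with $T$ in a given compact set of invertible matrices.*

The proof is in Appendix D.

## 3 SINR Optimal Recovery with Non-Gaussian Noise

We return to the model $X=AS+\eta$. For a row vector $b$, the SINR of $bX$ as an estimate of $S_k$ is

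$$\mathrm{SINR}_k(b)=\frac{(bA_k)^2}{b\Sigma b^T-(bA_k)^2}.$$

Let $\vartheta$ be the angle between $\Sigma^{1/2}b^T$ and $\Sigma^{-1/2}A_k$. Then $(bA_k)^2=\rho_k^2\cos^2\vartheta\cdot b\Sigma b^T$, and so

$$\mathrm{SINR}_k(b)=\frac{\cos^2\vartheta}{1/\mathrm{SINR}_k^{\rm opt}+\sin^2\vartheta},\qquad \mathrm{SINR}^{\rm opt}_k=\frac{\rho_k^2}{1-\rho_k^2}.\tag{5}$$

The case $\vartheta=0$ is the optimality of $A_k^T\Sigma^{-1}$ proved in [21].

**Theorem 7.** *For all $K\ge1$ and $0<\gamma<1$ there are $C=C(K,\gamma)$ and an algorithm with the following guarantee. Let $X=AS+\eta$ be $K$-subgaussian, with $m$, $A$ and the law of $\eta$ arbitrary and unknown. Given $0<\varepsilon<1$, the algorithm uses $(n/\varepsilon)^C$ samples and time. With probability at least $0.9$ it returns a matrix $\hat\Sigma$ and at most $n^C$ vectors such that:*

**(a)** *For every $\gamma$-visible source $k$, some returned vector $\tilde A$ is within whitened angle $\varepsilon$ of $A_k$, and*

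$$\mathrm{SINR}_k(\tilde A^T\hat\Sigma^{-1})\ge\frac{1-\varepsilon^2}{1/\mathrm{SINR}_k^{\rm opt}+\varepsilon^2}.$$

**(b)** *If $\eta$ is Gaussian, the returned vectors are within whitened angle $\varepsilon$ of the columns of distinct non-Gaussian sources. In particular, suppose that all sources are $\gamma$-visible and that the columns have pairwise whitened angles above $2\varepsilon$. Then exactly $m$ vectors are returned, one for each column.*

**(c)** *For arbitrary $\eta$, if $\varepsilon$ is below a positive threshold depending on $K$, $\gamma$ and the law of $X$, at most $Cn$ vectors are returned. If in addition the moment generating function of $\eta$ has no flat, the conclusion of (b) holds.*

*Proof.* By Chebyshev's inequality, a first batch of $Cn^2/\varepsilon^2$ samples gives, with probability $0.99$, a matrix $\hat\Sigma$ with $\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|\le\varepsilon/100$. Condition on such a $\hat\Sigma$. By Chernoff's bound and van Handel's theorem, the vector

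$$\tilde X=\hat\Sigma^{-1/2}X/(2c_0K)$$

is dominated. Its mixing columns are $v_k=\hat\Sigma^{-1/2}A_k/(2c_0K)$.

If source $k$ is $\gamma$-visible, then $|v_k|\ge\gamma/(4c_0K)$. Independence and Jensen's inequality give

$$\mathbb Ee^{sS_k}\le\mathbb Ee^{s\,v_k\cdot\tilde X/|v_k|^2}\le e^{s^2/(2|v_k|^2)}.$$

By Lemma 2, $\tilde X$ has a flat with normal $v_k/|v_k|$ and radius at most $c_1/(\gamma|v_k|^3)$. This is at most $R:=\max\{1,c_1(4c_0K)^3/\gamma^4\}$. Run Algorithm 2 on $\tilde X$ with this $R$ and accuracy $\varepsilon/4$. For each direction $a$ that it finds, return $\tilde A=\hat\Sigma^{1/2}a$.

Put $\Omega=\Sigma^{1/2}\hat\Sigma^{-1/2}$. Both $\Omega$ and $\Omega^{-T}$ are within $\varepsilon/50$ of the orthogonal polar factor of $\Omega$. For $b=\tilde A^T\hat\Sigma^{-1}$ we have

$$v_k\propto\Omega^T\Sigma^{-1/2}A_k,\qquad \Sigma^{-1/2}\tilde A=\Omega^{-T}a,\qquad \Sigma^{1/2}b^T=\Omega a.$$

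So if $a$ is within $\varepsilon/4$ of $\pm v_k/|v_k|$, the last two vectors are within $\varepsilon/2$ of $\pm\Sigma^{-1/2}A_k/\rho_k$. Theorem 6 and (5) now give (a).

The moment generating function of $\tilde X$ is the product of the entire functions $M_{S_k}(v_k\cdot t)$ and a noise factor. On a flat, one of the factors vanishes identically. If it is the $k$th, then $S_k$ is non-Gaussian and $v_k\cdot t$ is a nonzero constant on the flat. Thus $v_k$ is parallel to the normal. A Gaussian noise factor has no zeros, so in that case every zero lies on a flat. Part 2 of Theorem 6 gives (b).

Finally, $\hat\Sigma^{-1/2}$ ranges over a compact set of invertible matrices. So part 2 of Theorem 6 applies below a deterministic threshold. Together with Lemma 3 and the preceding paragraph, it gives (c). ∎

The last hypothesis of (c) holds, for example, for all subgaussian elliptical noise with invertible covariance. After whitening and rescaling such a noise, one flat would rotate into infinitely many of the same radius, contrary to Lemma 3.

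## 4 Scope of the Results

Theorem 7 is a polynomial-time guarantee for fixed $K$ and $\gamma$. The exponent from our proof is very large, and we report no experiments. The list has the optimal order $n$ only below the threshold in (c); in general we prove the bound $n^C$. We treat real signals only.

PEGI also applies to heavy-tailed sources with finite fourth moments, which Theorem 7 does not cover. Proposition 1 shows that no theorem for arbitrary noise can cover all of them.

## Appendix A. Proofs of Lemmas 2 and 3

We use Carathéodory's inequality. If $\sum_{j\ge1}b_jz^j$ has real part at most $B$ on $|z|\le r$, then $|b_j|\le2Br^{-j}$. The following consequence is Landau's lemma; see [19, §3.9].

**Lemma 8.** *Let $h$ be entire, with $h(0)\neq0$ and $|h|\le e^B|h(0)|$ on $|z|\le4r$. Let $z_1,\dots,z_\ell$ be its zeros in $|z|\le2r$, with multiplicity. Then $\ell\le2B$, and for $|z|\le r$,*

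$$\Big|\frac{h'}h(z)-\sum_j\frac1{z-z_j}\Big|\le\frac{4B}r,\qquad |h(z)|\ge e^{-2B}|h(0)|\prod_j\frac{|z-z_j|}{2r}.$$

*Proof.* Jensen's formula gives $\ell\log2\le B$. Let $g=h/\prod_j(z-z_j)$. On $|z|=4r$ we have $|z-z_j|\ge|z_j|$, so $|g/g(0)|\le e^B$ there and hence inside. Apply Carathéodory's inequality to $\log(g/g(0))$ on $|z|\le2r$. On $|z|\le r$ this function is then at most $2B$ in modulus, and its derivative is at most $4B/r$. ∎

*Proof of Lemma 2.* Note that $\kappa\ge1$. Suppose that $M_S$ has no zero in $|z|\le r$. There, $\log M_S=z^2/2+\sum_{j\ge3}b_jz^j$ has real part at most $\kappa^2r^2/2$, so $|b_j|\le\kappa^2r^{2-j}$.

For $z=ix$ with $x$ real and $|x|\le r/(8\kappa^2)$, the sum has modulus at most $2\kappa^2|x|^3/r\le x^2/4$. Therefore

$$|M_S(ix)-e^{-x^2/2}|\le 2\kappa^2r^{-1}|x|^3e^{-x^2/4}.$$

Esseen's smoothing inequality bounds the Kolmogorov distance by a universal multiple of $\kappa^2/r$. ∎

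*Proof of Lemma 3.* Let $u$ be uniform on the real unit sphere. By (1) and Lemma 8, the function $z\mapsto M(zu)$ has at most $16r^2n$ zeros in $|z|\le2r\sqrt n$.

A flat $(a,\zeta)$ contributes the zero $\zeta/(a\cdot u)$. In any finite family of flats these zeros are almost surely distinct. The Paley–Zygmund inequality gives $\mathbb P(|a\cdot u|\ge1/(2\sqrt n))\ge3/16$. Taking expectations, a family of flats of radius at most $r$ has at most $(256/3)r^2n$ members. ∎

## Appendix B. Proof of Proposition 4

The first lemma is an approximate form of [12, Proposition 3.3], with essentially the same proof.

**Lemma 9.** *Let $X$ be dominated. There is a finitely valued random variable $J$, coupled with $G$, with two properties. The moments of $X'=\mathbb E[G\mid J]$ up to order $2D$ are within $\tau$ of those of $X$. Each conditional law of $G$ given $J$ satisfies the Poincaré inequality $\operatorname{Var}f\le\mathbb E|\nabla f|^2$.*

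*Proof.* Conditional expectations of $X$ on finite $\sigma$-fields are dominated, and they approximate $X$ in $L^{2D}$. So we may assume that $X$ takes finitely many values $x_j$, with probabilities $p_j>0$. Consider the smooth function

$$(s_j,y_j)_j\ \longmapsto\ \mathbb E\log\sum_je^{s_j+y_j\cdot G}-\sum_jp_j(s_j+y_j\cdot x_j).$$

It is at least $\mathbb E\max_j(s_j+y_j\cdot G)-\mathbb E\max_j(s_j+y_j\cdot X)\ge0$. Being bounded below, it has points with arbitrarily small gradient.

At such a point define $\mathbb P(J=j\mid G)\propto e^{s_j+y_j\cdot G}$. The components of the gradient are $\mathbb P(J=j)-p_j$ and $\mathbb E[G\mathbf 1_{J=j}]-p_jx_j$. This gives the first property. The density of $G$ given $J=j$ is the Gaussian density times a log-concave function. The Brascamp–Lieb inequality [4] gives the second property. ∎

**Lemma 10.** *Let $Z$ be centered, have exponential moments, and satisfy $\operatorname{Var}f(Z)\le\mathbb E|\nabla f(Z)|^2$. For $i,j\ge1$, its cumulant tensor $\kappa_{i+j}$, viewed as an $n^i\times n^j$ matrix, has operator norm bounded in terms of $i+j$ alone.*

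*Proof.* Let $\mathcal K(t)=\log\mathbb Ee^{t\cdot Z}$. Expand

$$e^{t\cdot z-\mathcal K(t)}=\sum_{j\ge0}\langle W_j(z),t^{\otimes j}\rangle$$

with symmetric tensors $W_j(z)$. Then $W_0=1$, and $\mathbb EW_j(Z)=0$ for $j\ge1$. For a symmetric tensor $T$ with slices $T_i$, we have $\partial_{z_i}\langle W_j,T\rangle=\langle W_{j-1},T_i\rangle$. The Poincaré inequality and induction give $\mathbb E\langle W_j(Z),T\rangle^2\le\|T\|_F^2$.

Hence $\Theta_{ij}=\mathbb E[W_i(Z)W_j(Z)^T]$ has norm at most one. Moreover,

$$\mathcal K(s+t)-\mathcal K(s)-\mathcal K(t)=\log\Big(1+\sum_{i,j\ge1}\langle s^{\otimes i},\Theta_{ij}t^{\otimes j}\rangle\Big).$$

Compare the terms of bidegree $(i,j)$. They express $\kappa_{i+j}/(i!\,j!)$ as a fixed finite linear combination of tensor products of the matrices $\Theta_{i'j'}$, compressed to symmetric tensors. Each such product has norm at most one. ∎

We also need a form of Bessel's inequality. Suppose that real random variables $f_\beta$ satisfy $\mathbb E(\sum z_\beta f_\beta)^2\le b|z|^2$ for all real $z$. Then every random symmetric matrix $N$ satisfies

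$$\sum_\beta(\mathbb E[f_\beta N])^2\preceq b\,\mathbb EN^2.\tag{6}$$

Indeed, duality gives $\sum_\beta(\mathbb E[f_\beta f])^2\le b\,\mathbb Ef^2$ for scalar $f$. Apply this to the coordinates of $Nv$.

*Proof of Proposition 4.* Take $J$ and $X'$ from Lemma 9. Let $M'$ be the moment generating function of $X'$, and $P'$ its Taylor polynomial of degree $D$. The coefficients of $\nabla P'$ and $\nabla^2P'$ are within $2\tau$ of those of $\nabla\hat P$ and $\nabla^2\hat P$. It therefore suffices to satisfy (3) exactly for $P'$. Constants in this proof depend only on $D$.

**Two identities.** Near $t=0$ put

$$\mathcal E_t=e^{t\cdot G-|t|^2/2},\qquad \Lambda_J(t)=\tfrac12|t|^2-\log\mathbb E[e^{t\cdot(G-X')}\mid J].$$

Then $e^{t\cdot X'}=\mathbb E[\mathcal E_t\mid J]\,e^{\Lambda_J(t)}$. Taking expectations and differentiating gives

$$\nabla M'(t)=\mathbb E\big[e^{t\cdot X'}\nabla\Lambda_J(t)\big]+\mathbb E\big[e^{\Lambda_J(t)}\nabla_t\mathcal E_t\big].\tag{7}$$

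Let $\kappa^J_r$ be the conditional cumulants of $G$. Then $\nabla\Lambda_J(t)=\sum_{r\ge0}N_r(t^{\otimes r})\,t$, where

$$N_0=I-\operatorname{cov}(G\mid J),\qquad N_r(T)=-\frac{\kappa^J_{r+2}(T,\cdot,\cdot)}{(r+1)!}\quad(r\ge1).$$

Let $(e_\nu)$ be the standard basis of $(\mathbb R^n)^{\otimes r}$. For $r\le D$, Lemma 10 and $0\preceq N_0\preceq I$ give

$$\sum_\nu N_r(e_\nu)^2\preceq CI,\qquad\text{and, if }r\ge1,\quad\|N_r(T)\|_F\le C\|T\|_F.\tag{8}$$

Since $X'X'^T=N_0+\mathbb E[GG^T-I\mid J]$, we also have

$$\nabla^2M'(t)=\mathbb E[e^{t\cdot X'}N_0]+\mathbb E[e^{t\cdot X'}(GG^T-I)].\tag{9}$$

**The matrices $H$ and $F$.** Let $f_{k,\beta}$ be the coordinates of $\Gamma_k^{-1/2}X'^{\otimes k}$. For our small $\tau$ we have $\Gamma_k\succeq\mathbb E[X'^{\otimes k}(X'^{\otimes k})^T]$. So for each $k$ these variables satisfy the hypothesis of (6) with $b=1$. Also,

$$(t\cdot X')^k=\sum_\beta(\Gamma_k^{1/2}t^{\otimes k})_\beta\,f_{k,\beta}.$$

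Index the coordinates of $\phi$ by $\alpha=(k,\beta,r,\nu)$. For $k+r\le D-2$ set

$$H_\alpha=\frac{\mathbb E[f_{k,\beta}N_r(e_\nu)]}{k!},\qquad F_\alpha=\begin{cases}\mathbb E[f_{k,\beta}(GG^T-I)]/k!&r=0,\\-H_\alpha&r\ge1.\end{cases}$$

Set the remaining matrices to zero. By (9), $H[\phi]+F[\phi]=\nabla^2P'$. Also, $H[\phi]t$ is the Taylor polynomial of degree $D-1$ of the first term in (7).

The bound on $\sum H_\alpha^2$ follows from (6) and (8). For $F$ it suffices to treat each of the boundedly many blocks $(k,r)$. When $r=0$, use Cauchy–Schwarz and $\operatorname{Var}(G^TTG)\le2\|T\|_F^2$. When $r\ge1$, (8) bounds the contribution of a block $v$ by

$$C\,\mathbb E\Big|\sum_{\beta,\nu}v_{\beta\nu}f_{k,\beta}\,e_\nu\Big|\le C|v|.$$

**The matrices $B$.** Each homogeneous part of $\Lambda_J$, of degree $2\le r\le D$, has the form $\langle t,\Theta t^{\otimes(r-1)}\rangle$ with $\|\Theta\|\le C$, by Lemma 10. Products of these forms correspond to tensor products of the matrices. So for $0\le l\le D-1$, the Taylor polynomial of $e^{\Lambda_J}$ of degree $D-1-l$ equals $\psi^T\Xi_l\psi$. Here $\Xi_l$ is a symmetric matrix depending on $J$, and $\|\Xi_l\|\le C$.

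In terms of Hermite tensors,

$$\partial_{t_i}\mathcal E_t=\sum_{l,\nu}h_{i,l,\nu}\,(t^{\otimes l})_\nu,\qquad h_{i,l,\nu}=\frac{\langle\mathrm{He}_{l+1}(G),e_i\otimes e_\nu\rangle}{l!}.$$

For fixed $l$, the variables $h_{i,l,\nu}$ satisfy the hypothesis of (6) with $b=(l+1)!/l!^2\le2$. Put $B_{i,(l,\nu)}=\mathbb E[h_{i,l,\nu}\Xi_l]$ for $l\le D-1$, and zero for $l=D$. Then (6) gives $\sum B_{i\beta}^2\preceq CI$. By construction, $U[\psi\psi^T]\psi$ is the Taylor polynomial of degree $D-1$ of the second term in (7). This proves (2) and (3). ∎

## Appendix C. Proof of Proposition 5

We first find a point where the gradient points nearly along the normal and is not too small, whatever the multiplicity of the flat.

**Lemma 11.** *For each flat $(a,\zeta)$ of radius at most $R$, there is $t\in\mathbb C^n$ with $|t|\le r_0$ and $\mu:=|M(t)|\ge\mu_0$ such that:*

1. *$\nabla M(t)/M(t)=2\bar t+\lambda\omega a$ for some $\omega\in\mathbb C$ with $|\omega|=1$;*
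2. *$\nabla^2M(t)$ is within $2\mu$, in operator norm, of a matrix of rank at most three.*

*Proof.* Maximize $|M(t)|\exp(-|t|^2-\lambda|a\cdot t-\zeta|)$ over $\mathbb C^n$. This function is at most $e^{-|t|^2/2}$, and it is at least $\mu_0$ at the origin. So a maximizer exists, with $|t|^2\le2\lambda R=r_0^2$ and $|M(t)|\ge\mu_0$.

In particular $a\cdot t\ne\zeta$, and the logarithm of the objective is smooth near $t$. Its first-order condition is statement 1.

For complex $v$ with $a\cdot v=0$, the second-order condition gives $\operatorname{Re}(v^T\nabla^2\log M(t)\,v)\le2|v|^2$. Rotating the phase of $v$ gives the same bound for the modulus. Let $\Pi=I-aa^T$. By the Takagi factorization of complex symmetric matrices, $\|\Pi\,\nabla^2\log M(t)\,\Pi\|\le2$.

This compression differs from $\nabla^2\log M(t)$ by a matrix of rank at most two. Finally, $\nabla^2M/M$ differs from $\nabla^2\log M$ by a matrix of rank at most one. ∎

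*Proof of Proposition 5.* By Chebyshev's inequality, $n^C$ samples make the moment estimates accurate with probability $0.995$. Condition on these estimates and on a solution of the program. Fix a flat and its point $t$ from Lemma 11. Abbreviate $\psi=\psi(t)$, $H=H[\phi(t)]$ and $U=U[\psi\psi^T]$.

**Low rank.** By (2), $\|F[\phi(t)]\|_F^2\le C_Dw^2$ and

$$\|U\|_F^2\le|\psi|^2\sum_{i,\beta}|B_{i\beta}\psi|^2\le C_Dw^4.$$

A matrix $T$ has at most $\|T\|_F^2/s^2$ singular values above $s$. So $U$ is within $\mu_0/w$ of a matrix of rank at most $q$. By (4) and Lemma 11, $H$ is within $4\mu$ of such a matrix.

**A good guess suffices.** Call a repetition *good* if

$$\|\tilde H-H\|\le\mu_0/w,\qquad\|\tilde U-U\|_F\le\mu_0/w.$$

Let $\Pi_V^\perp$ be the projection off $V$, extended to $\mathbb C^n$. In a good repetition, the $(q+1)$st singular values of $\tilde H$ and $\tilde U$ are at most $5\mu$ and $2\mu_0/w$. Hence $\|\Pi_V^\perp H\|\le6\mu$ and $\|\Pi_V^\perp U\|\le3\mu_0/w$.

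Now (4) gives $|\Pi_V^\perp\nabla M(t)|\le(6r_0+4)\mu$. By Lemma 11,

$$|\Pi_V^\perp a|\le(8r_0+4)/\lambda<1/10.$$

The net therefore contains a point within $1/4$ of $a$. It has bounded size because $\dim V\le4q$.

**Good guesses are frequent enough.** First suppose that the algorithm used $(y_1,y_2)=(\phi(t)+g_1,\ U+g_2)$, where $(g_1,g_2)$ is its centered Gaussian draw. Then $\tilde H-H=H[g_1]$. Since $U$ belongs to the convex set in step 2, the projection inequality gives

$$\|\tilde U-U\|_F^2\le\operatorname{Re}\langle g_2,\tilde U-U\rangle\le2w^2\Big\|\sum_{i,\beta}\overline{(g_2)_{i\beta}}\,B_{i\beta}\Big\|.$$

For symmetric $d\times d$ matrices $T_j$ and independent standard normals $g_j$, one has [20]

$$\mathbb E\Big\|\sum_j g_jT_j\Big\|\le\Big(2\log(2d)\,\Big\|\sum_j T_j^2\Big\|\Big)^{1/2}.$$

By (2), both $\|\tilde H-H\|$ and $\|\tilde U-U\|_F^2$ have expectation at most $C\sigma\sqrt{\log n}$. Take the constant in $\sigma$ small. Then, with probability at least $1/2$, the repetition is good with a factor of two to spare. This margin allows the projection to be computed approximately.

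The likelihood ratio of the shifted Gaussian to the centered one has second moment

$$\exp\big((|\phi(t)|^2+\|U\|_F^2)/\sigma^2\big)\le n^C.$$

By Cauchy–Schwarz, an actual repetition is good with probability at least $n^{-C}/4$. Lemma 3 bounds the number of flats by $Cn$. So $n^C$ repetitions, with a larger $C$, cover all of them with probability $0.995$. ∎

## Appendix D. Proof of Theorem 6

Fix a real unit vector $u$. For $y\in\Delta$ write $h_y(z)=M(y+zu)$. We have $|y|\le1/6$, and $|M-1|<3$ on the unit ball. Schwarz's lemma therefore gives $|h_y(0)|\ge1/2$.

Lemma 8 now provides an integer $L=L(R)\ge1$ with the following properties. The function $h_y$ has at most $L$ zeros $z_j$ in $|z|\le2R_1$, and on $|z|\le R_1$,

$$\Big|\frac{h_y'}{h_y}(z)-\sum_j\frac1{z-z_j}\Big|\le C,\qquad |h_y(z)|\ge c\,\min\{1,\min_j|z-z_j|\}^L.\tag{10}$$

Note that $|z_p(y)|\le R_1-2$ whenever $a\cdot u\ge1/2$ and $|\zeta|\le R$.

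**Lemma 12.** *Let $p=(a,\zeta)$ be a flat of radius at most $R$ with $a\cdot u\ge1/2$, and let $0<\xi<1/2$. With probability at least $1/2$ over $y\in\Delta$, there is $z$ with $|z|\le R_1-1$ such that, at $y+zu$,*

$$|u\cdot\nabla M|\ge(\xi/n)^C,\qquad\Big|\frac{\nabla M}{u\cdot\nabla M}-\frac a{a\cdot u}\Big|\le\xi.$$

*Proof.* Put $f(s,y)=M(t_p(y)+su)$. Then $f(0,y)=0$, and

$$\partial_sf=u\cdot\nabla M,\qquad \nabla_yf=\nabla M-(u\cdot\nabla M)\frac a{a\cdot u}.$$

We must make $\nabla_yf$ small compared with $\partial_sf$. Let $s_0=c\xi^2/n^3$ and $s_j=s_0(8L)^{-j}$ for $0\le j\le L$.

*The derivative in $s$.* For each $y$, let $\sigma_i=z_i-z_p(y)$ be the zeros from (10), in the variable $s$. One of them is $0$. One of the $L+1$ disjoint annuli $s_j/2<|s|\le4Ls_j$ contains none of them.

For this $j$ and $|s|=s_j$, consider the terms $s/(s-\sigma_i)$. The zero at the origin contributes $1$. The other inner zeros contribute positive real parts. Each outer zero contributes at most $1/(3L)$ in modulus. So (10) gives

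$$|\partial_sf/f|\ge\frac{2/3-Cs_0}{s_j}\ge\frac1{2s_j},\qquad |f|\ge c(s_j/2)^L\qquad(|s|=s_j).\tag{11}$$

*The derivatives in $y$.* For every $j$, choose $w_j$ with $|w_j|=s_j$ at distance at least $s_j/L$ from the zeros in (10) for $y=0$. One of $L+1$ equally spaced points will do. By (10),

$$\log|f(w_j,0)|\ge-C\log(1/s_0).$$

Fix $i$, and let $y^{(i)}$ be $y$ with its $i$th coordinate set to zero. Apply Lemma 8 to $y_i\mapsto f(w_j,y)$, with $r=1/(6\sqrt n)$ and $B=C-\log|f(w_j,y^{(i)})|$. The mean of $1/|y_i-z|$ over the disc of radius $r$ is at most $2/r$ for every $z$. So the mean of $|\partial_{y_i}f/f|$ over $y_i$ is at most $8B/r$.

Subharmonicity in the other coordinates gives $\mathbb E\log|f(w_j,y^{(i)})|\ge\log|f(w_j,0)|$. Sum over $i$ and $j$ and use Markov's inequality. With probability at least $1/2$,

$$|\nabla_yf/f|(w_j,y)\le Cn^{3/2}\log(1/s_0)\qquad\text{for all }j.$$

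For the index $j$ in (11), it follows that $|\nabla_yf|/|\partial_sf|\le Cn^{3/2}s_0\log(1/s_0)\le\xi$ at $(w_j,y)$. The lower bound on $|\partial_sf|$ also follows from (11). ∎

Define the distance between two pairs as $\min_\pm(|a\mp a'|+|\zeta\mp\zeta'|)$.

**Lemma 13.** *Let $p'=(a',\zeta')$ satisfy $a'\cdot u\ge1/2$ and $|\zeta'|\le R$. Let $(a,\zeta)$ be any pair at distance at least $\varepsilon/8$ from $p'$. For $y$ uniform in $\Delta$ and $\delta>0$,*

$$\mathbb P\big(|a\cdot t_{p'}(y)-\zeta|\le2\delta\big)\le(Cn\delta/\varepsilon)^2.$$

*Proof.* With $\kappa=(a\cdot u)/(a'\cdot u)$, the expression equals $(a-\kappa a')\cdot y+(\kappa\zeta'-\zeta)$. Put $b=|a-\kappa a'|+|\kappa\zeta'-\zeta|$. Since $\big||\kappa|-1\big|\le b$, the distance between the pairs is at most $(R+2)b$. Thus $b\ge c\varepsilon$.

If the constant term has modulus at least $b/2$, the expression has modulus at least $b/3$ on $\Delta$, and the claim follows. Otherwise some $y_i$ has a coefficient of modulus at least $b/(2\sqrt n)$. Conditioning on the other coordinates bounds the probability by $(24n\delta/b)^2$. ∎

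*Proof of Theorem 6.* On a ball of bounded radius, the summands estimating $M$ and $\nabla M$ have second moments at most $Cn$. There are at most $(n/\xi)^C$ evaluation points. By Chebyshev's inequality, $(n/\xi)^C$ samples make all the estimates accurate with probability $0.99$. Assume this and the conclusion of Proposition 5.

**Every flat is found.** Consider a flat $(a,\zeta)$ of radius at most $R$ and its starting direction $u$, so that $a\cdot u\ge31/32$. By Lemmas 3 and 12, with probability $0.99$ step 2 draws a successful $y$ for every such flat.

The Hessian of $M$ is bounded on bounded balls. So a fine enough net and accurate enough estimates give a ratio $g/(u\cdot g)$ within $2\xi$ of $a/(a\cdot u)$. Step 3 then records a candidate $p'$ within $5\xi$ of the flat. For every $y\in\Delta$ it satisfies $|M(t_{p'}(y))|\le C\xi$. Take the constant in $\theta$ to be this one. The candidate is then accepted, and step 5 returns a direction within $5\xi+\varepsilon/2\le\varepsilon$ of $\pm a$.

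**A consequence of acceptance.** An accepted candidate $p'$ has $|M(t_{p'}(y))|\le3\theta$ at each test point. By (10),

$$z_{p'}(y)\text{ is within }\delta:=C\xi^{1/L}\text{ of a zero of }h_y.\tag{12}$$

Choose the exponent in $\xi$ so that $\delta\le c\varepsilon/n^2$, with $c$ small enough for the estimates below. The test points are independent of the candidates, which we now regard as fixed.

**The list is short.** Fix $L+1$ candidates with the same $u$ whose directions are pairwise more than $\varepsilon/2$ apart. If all satisfy (12) at $y$, two of them, say $p=(a,\zeta)$ and $p'$, are near the same zero. Then

$$|a\cdot t_{p'}(y)-\zeta|\le|z_{p'}(y)-z_p(y)|\le2\delta.$$

By Lemma 13, this happens for some pair with probability at most $1/2$. So all $L+1$ satisfy (12) at every test point with probability at most $2^{-Q}$.

There are at most $(n/\xi)^C$ such tuples. With probability $0.99$, no such tuple is accepted in full. The output then has at most $L|\mathcal U|\le n^C$ elements. This proves part 1.

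**Accepted candidates are near flats.** Fix a candidate $p'$ at distance more than $\varepsilon/8$ from every flat. If (12) holds, $M$ has a zero $t$ within $\delta$ of $t_{p'}(y)$, and $|t|\le R_1+1$. By Lemmas 3 and 13, the probability that such a zero lies on a flat is at most $Cn(Cn\delta/\varepsilon)^2\le1/4$. If every zero lies on a flat, this bounds the probability of (12).

In general, divide $M$ by the factors $a\cdot t-\zeta$ of the finitely many flats of radius at most $R_1+1$, with their multiplicities. The quotient $M_0$ is entire and has no flat of radius at most $R_1+1$. If the zero $t$ lies on no flat, then $M_0(t)=0$. Hence $|M_0(t_{p'}(y))|\le C_X\delta$, where $C_X$ depends on the law of $X$.

We claim that

$$\sup_{u,p'}\ \mathbb P\big(|M_0(t_{p'}(y))|\le s\big)\to0\qquad(s\to0).$$

The parameters $(u,p')$ range over a compact set. If the claim failed, then for some limiting parameter the entire function $y\mapsto M_0(t_{p'}(y))$ would vanish on a set of positive measure. It would vanish identically, giving $M_0$ a flat of radius at most $R$. This proves the claim.

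Thus, for $\varepsilon<\varepsilon_0$, zeros off the flats add at most $1/4$ to the probability of (12). For the vectors $TX$, first divide out all flats meeting a sufficiently large ball. Then apply the same argument to $M_0(T^Tt)$, with $T$ included among the compact parameters.

Under either hypothesis of part 2, the candidate satisfies (12) at every test point with probability at most $2^{-Q}$. By a union bound, with probability $0.99$ every accepted candidate is within $\varepsilon/8$ of a flat. That flat has radius at most $R+1$. The returned directions are more than $\varepsilon/2$ apart, so their flats are pairwise nonparallel.

The five failure probabilities sum to at most $0.05$. ∎
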